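# A short proof that k-Testable tree sets can be learned from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract**

García gave an algorithm that turns a finite sample of trees into a deterministic automaton for the smallest tree set that is k-Testable in the Strict sense (k-TS) and contains the sample. The algorithm runs in polynomial time and identifies the k-TS tree sets in the limit. We give a simpler proof of this result. Once a marker is placed above the root, the three components of the test vector of a tree become a single set of windows, and these windows are exactly the table entries that the automaton needs in order to accept the tree. Correctness then takes one short induction, with no case distinction on depth.

## I. INTRODUCTION

García and Vidal [4] showed how to infer k-TS string languages from positive data. García [3] extended the method to trees. The tree case was also studied by Knuutila [9], and later in a stochastic setting in [12].

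The main result of [3] (Theorems IV.1 and V.1–V.3 there) holds for every $k\ge 2$ and every ranked alphabet. It says that the inferred automaton accepts the smallest k-TS set containing the sample, that it converges to the target on every positive presentation, and that it can be built in polynomial time. We prove all of this from the definitions, for the same automaton. The only outside result we use is linear-time sorting of strings, which enters in the time bound.

The argument in [3] keeps roots, small subtrees and inner patterns apart. It needs two transition rules and two structural inductions. We show that the three kinds of objects can be treated as one, so that a single set is both the description of the language and the table of the automaton.

Several ingredients are borrowed. That the state reached on a tree consists of its top $k-1$ levels is the invariant of [3]. End markers are a customary device for strictly local string languages. Learning by collecting finitely many features of the examples is the principle of [10], [6] and [7], and for k-TS string languages it is expressed as a Galois connection in [11]. Learning by recording which transitions of a fixed string automaton the sample uses appears in [8].

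## II. PRELIMINARIES AND NOTATION

Let $V$ be a finite ranked alphabet, in which each symbol has one or more (finitely many) arities, and let $V^T$ be the set of finite trees over $V$. Trees are written as terms $\sigma(t_1,\dots,t_d)$ with $d\ge 0$. A leaf is the case $d=0$ and has depth $0$. The set of subtrees of $t$, including $t$, is $ST(t)$. A function on trees is applied to a set of trees by collecting its values, or by taking their union when they are sets.

For $j\ge1$, let $\mathbf r_j(t)$ be the tree formed by the top $j$ levels of $t$, that is, by its nodes of depth less than $j$. Such a truncation need not respect arities, so we use the notation for all labelled ordered trees. Directly from the definition,

$$\mathbf r_{j+1}(\sigma(t_1,\dots,t_d))=\sigma(\mathbf r_j(t_1),\dots,\mathbf r_j(t_d)),\tag{1}$$

$$\mathbf r_j(\mathbf r_{j+1}(t))=\mathbf r_j(t).\tag{2}$$

A *deterministic tree automaton* $A$ has a finite state set $Q$, a set $F\subseteq Q$ of final states, and partial transition functions $\delta_d$. It evaluates trees by

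$$\delta(\sigma(t_1,\dots,t_d))=\delta_d(\sigma,\delta(t_1),\dots,\delta(t_d)).$$

The value is undefined if some $\delta(t_i)$ is undefined or the transition is missing. The accepted set $T(A)$ consists of the trees $t$ for which $\delta(t)$ is defined and lies in $F$.

An algorithm *identifies $T$ in the limit from positive data* [5] if, for every enumeration $s_1,s_2,\dots$ of $T$ (repetitions allowed), its output on $\{s_1,\dots,s_i\}$ is, for all large $i$, one fixed automaton accepting $T$.

## III. K-TESTABLE TREE SETS AND THEIR WINDOWS

Fix $k\ge2$. The *test vector* of $t$, as defined in [3], is $(\mathbf r_{k-1}(t),\mathbf l_{k-1}(t),\mathbf p_k(t))$, where

$$\mathbf l_{j}(t)=\{u\in ST(t)\mid \mathrm{depth}(u)\le j-1\},\qquad \mathbf p_j(t)=\{\mathbf r_j(u)\mid u\in ST(t),\ \mathrm{depth}(u)\ge j-1\}.$$

A tree set is *k-TS* if, for some finite sets $\mathbf R,\mathbf L,\mathbf P$, it consists of exactly those $t\in V^T$ that satisfy

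$$\mathbf r_{k-1}(t)\in\mathbf R,\qquad \mathbf l_{k-1}(t)\subseteq\mathbf L,\qquad \mathbf p_k(t)\subseteq\mathbf P.\tag{3}$$

Let $\#\notin V$ be a new unary symbol. The set of *windows* of $t$ is

$$W_k(t)=\{\mathbf r_k(u)\mid u\in ST(\#(t))\}.$$

The window at the marker is $\#(\mathbf r_{k-1}(t))$, by (1). The window of a subtree $u$ of $t$ is $u$ itself if $\mathrm{depth}(u)\le k-2$, and has depth $k-1$ otherwise. Hence

$$W_k(t)=\{\#(\mathbf r_{k-1}(t))\}\ \cup\ \mathbf l_{k-1}(t)\ \cup\ \mathbf p_k(t),\tag{4}$$

and the root label and depth of a window tell us to which of the three parts it belongs.

Windows have bounded depth and branching, so the set $\Omega=W_k(V^T)$ of all windows is finite. By (4), *the k-TS sets are exactly the sets*

$$\langle G\rangle=\{t\in V^T\mid W_k(t)\subseteq G\},\qquad G\subseteq\Omega .$$

Indeed, splitting $G$ into its three parts turns $W_k(t)\subseteq G$ into (3). Conversely, given $\mathbf R,\mathbf L,\mathbf P$, delete from each the elements that never occur in the corresponding component of a test vector. This does not affect (3), and we can then take $G=\#(\mathbf R)\cup\mathbf L\cup\mathbf P$.

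**Example 1.** For $t=f(a,f(a,f(a,b)))$,

$$W_3(t)=\{\,a,\ \ b,\ \ f(a,b),\ \ f(a,f(a,b)),\ \ f(a,f(a,f)),\ \ \#(f(a,f))\,\}.$$

The first three windows form $\mathbf l_2(t)$, the next two form $\mathbf p_3(t)$, and the last records $\mathbf r_2(t)$. □

## IV. THE SMALLEST k-TS TREE SET CONTAINING A SAMPLE

For any $S\subseteq V^T$, finite or not, put $T_k(S)=\langle W_k(S)\rangle$. By (4), this is the set defined by (3) with

$$\mathbf R=\mathbf r_{k-1}(S),\qquad \mathbf L=\mathbf l_{k-1}(S),\qquad \mathbf P=\mathbf p_k(S),\tag{5}$$

so the notation agrees with that of [3].

**Theorem IV.1.** $T_k(S)$ is the smallest k-TS set containing $S$.

*Proof.* We have $S\subseteq\langle G\rangle$ if and only if $W_k(S)\subseteq G$. The least such $G$ is $W_k(S)$, and $\langle G\rangle$ is monotone in $G$. □

**Remark.** The other properties of $T_k$ listed in [3] are not needed below, but they follow as quickly.

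- If $S'\subseteq S$, then $W_k(S')\subseteq W_k(S)$, so $T_k(S')\subseteq T_k(S)$.
- By (2), $W_k(t)=\mathbf r_k(W_{k+1}(t))$ for all $t$, so $T_{k+1}(S)\subseteq T_k(S)$.
- If all trees of $S$ have depth at most $k-2$, then $T_k(S)=S$. In this case $\mathbf P=\emptyset$ and $\mathbf R=S$, so (3) forces $\mathrm{depth}(t)\le k-2$ and $t=\mathbf r_{k-1}(t)\in S$.

## V. INFERENCE ALGORITHM

The algorithm (Fig. 1) reads each window of the sample as one entry in the table of an automaton.

> **INPUT** $k\ge2$ and a finite set $S\subseteq V^T$
>
> $G:=W_k(S)$
>
> for each $w=\sigma(q_1,\dots,q_d)\in G$ with $\sigma\neq\#$: $\quad\delta_d(\sigma,q_1,\dots,q_d):=\mathbf r_{k-1}(w)$
>
> $F:=\{q\mid \#(q)\in G\}$
>
> $Q:=$ the set of values of the transitions
>
> $V(S):=$ the symbols $\sigma$, with the arities $d$, for which a transition was defined
>
> **OUTPUT** $A_k=(Q,V(S),\delta,F)$

*Fig. 1. The inference algorithm in terms of windows*

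By (2), $Q=\mathbf r_{k-1}(ST(S))$. By (1), this set contains $F$ and all the arguments $q_i$ of the transitions, so $A_k$ is well defined.

**Remark.** $A_k$ is the very automaton constructed in [3]. In the notation (5), that automaton has final states $\mathbf R$, uses our transition rule for the members of $\mathbf P$, and sends each member of $\mathbf L$ to itself. The last clause is also our rule, since $\mathbf r_{k-1}$ fixes the members of $\mathbf L$.

Its state set is written $\mathbf R\cup\mathbf L\cup\mathbf p_{k-1}(\mathbf P)$, which equals $Q$. For $u\in ST(S)$, the state $\mathbf r_{k-1}(u)$ lies in $\mathbf L$ if $\mathrm{depth}(u)\le k-2$, and otherwise in $\mathbf p_{k-1}(\mathbf P)$ by (2). Conversely, $\mathbf R\cup\mathbf L\subseteq Q$. Also, a subtree of depth at least $k-2$ of $w=\sigma(q_1,\dots,q_d)\in\mathbf P$ is $w$ or some $q_i$, and $\mathbf r_{k-1}$ maps these into $Q$.

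**Example 2.** Let $k=3$ and let $S$ consist of the tree of Example 1. Its six windows, in the order listed, give

$$\delta_0(a)=a,\qquad \delta_0(b)=b,\qquad \delta_2(f,a,b)=f(a,b),$$

$$\delta_2(f,a,f(a,b))=f(a,f),\qquad \delta_2(f,a,f(a,f))=f(a,f),\qquad F=\{f(a,f)\}.$$

The automaton accepts the trees $f(a,f(a,\dots f(a,b)\dots))$ with at least two occurrences of $f$. □

**Theorem V.1.** $T(A_k)=T_k(S)$. Thus $A_k$ accepts the smallest k-TS set containing $S$.

*Proof.* We show by induction on $t\in V^T$ that

$$\delta(t)=\begin{cases}\mathbf r_{k-1}(t)&\text{if }\mathbf r_k(ST(t))\subseteq G,\\ \text{undefined}&\text{otherwise.}\end{cases}$$

Let $t=\sigma(t_1,\dots,t_d)$ with $d\ge0$. If the inclusion fails for some $t_i$, then it fails for $t$, and both $\delta(t_i)$ and $\delta(t)$ are undefined. If it holds for every $t_i$, then by (1) the entry that the automaton looks up at the root is

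$$\sigma(\delta(t_1),\dots,\delta(t_d))=\sigma(\mathbf r_{k-1}(t_1),\dots,\mathbf r_{k-1}(t_d))=\mathbf r_k(t).$$

The transition exists exactly when $\mathbf r_k(t)\in G$, and its value is then $\mathbf r_{k-1}(t)$ by (2). This completes the induction.

The state $\mathbf r_{k-1}(t)$ is final exactly when the one remaining window of $t$, namely $\#(\mathbf r_{k-1}(t))$, lies in $G$. So $t$ is accepted if and only if $W_k(t)\subseteq G$. □

**Theorem V.2.** The algorithm identifies every k-TS set $T$ in the limit from positive data.

*Proof.* The set $W_k(T)$ is finite, so in any enumeration of $T$ all its windows have appeared after finitely many examples. From then on $G=W_k(T)$. The output depends only on $G$, so it no longer changes. By Theorem V.1 it accepts $\langle W_k(T)\rangle$, which is $T$ by Theorem IV.1. □

For the running time we use a unit-cost random access machine, with the symbols of the sample numbered consecutively. Let $n$ be the total number of nodes in $S$, and let $m$ be the greatest arity in $S$ (put $m=1$ if there are only leaves).

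**Theorem V.3.** $A_k$ can be computed in time $O(bn)$, where $b=1+m+\dots+m^{k-1}$.

*Proof.* The marked sample trees have at most $2n$ nodes in all. The window at each node has at most $b$ nodes, and can be written as a bracketed string in time $O(b)$. Nonempty strings of total length $\ell$ over $\{1,\dots,a\}$ can be sorted lexicographically in time $O(\ell+a)$ [1, Section 3.2]. Here $\ell=O(bn)$ and $a=O(n)$, so sorting and deleting repetitions gives $G$ in time $O(bn)$. Each window yields its transition or final state in time $O(b)$. Repetitions are removed from $Q$ and $V(S)$ in the same way. □

For $m\ge2$ we have $b<2m^{k-1}$. We therefore obtain the bound $O(m^{k-1}n\log|\mathbf p_k(S)|)$ of [3], even without its logarithmic factor. For $m=1$ the pattern size is $b=k$, which the bound of [3] treats as a constant, and the same conclusion holds.

## VI. CONCLUSION

The proof rests on identity (1), which says that the window at a node and the table entry consulted at that node are the same term. In [3], each inclusion of Theorem V.1 has its own induction, each induction has a separate base case for shallow trees, and the three components of the test vector are handled separately. Here one induction gives both inclusions. Leaves, shallow trees and deep trees are covered by the same step, and acceptance is one more look-up in the same set.

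The general principle of [10], [6], [7] and [11] already explains minimality and convergence for languages described by sets of features. Theorems IV.1 and V.2 are instances of it, and we claim no novelty for those two arguments. That principle does not by itself show that a particular tree automaton accepts the language described, and this is the step we have simplified. Fernau's framework [2] treats the function distinguishable tree languages by a generic inference algorithm, and no such machinery is needed here. Our detailed comparison is with the proof in [3], as we did not have the full texts of [2], [9], [10] and [12] at hand.

The question raised at the end of [3], of which context-free languages have a grammar with a k-TS set of skeletons, is not addressed here.
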